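# Decentralized ADMM with BFGS Steps Can Diverge at Every Condition Number Above One

Claude

*Autonomous unpublished manuscript*

**Abstract:** Several decentralized algorithms replace the local subproblem of ADMM by one BFGS step. We show that this can destroy convergence. For every condition number $\kappa>1$, all penalty parameters and every step size in $(0,1]$, we construct a smooth, strongly convex problem in two variables on which the iterates diverge geometrically. The network has maximum degree three and $O(1+1/(\kappa-1))$ agents. All but two losses are quadratic, and the BFGS matrices start at the exact Hessians and stay bounded above. We also prove a matching convergence theorem that assumes nothing about the generated matrices: unmodified BFGS steps reduce the contraction rate of ADMM by an amount quadratic in the variation of the local Hessians. On the network of the counterexample, the two theorems locate the stability threshold up to constant factors. After a relaxation, the convergence theorem covers composite objectives and every three point compressor. A local residual test restores linear convergence on all networks and is triggered only finitely often.

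**Keywords:** decentralized composite optimization; ADMM; BFGS; divergence; compressed communication

## 1. Introduction

Estimation, control and learning over networks often require agents to minimize a sum of private losses while talking only to their neighbors. The alternating direction method of multipliers (ADMM) suits this task because each agent sends one vector per round. Its main cost is the local subproblem, which is often replaced by a single gradient step [1], Newton step [2] or BFGS step [3,4]. The BFGS version learns curvature from gradients and needs no matrix factorization. Chang, Zhang, Yang and Cao [5] combined it with three point compressors [6] in their algorithm CE-DADMM-BFGS.

The convergence of this approach has remained unsettled. The analyses known to us either assume bounds on the generated matrices [3–5], or regularize, damp or eventually stop the updates [7–9]. Classical theory suggests that such precautions should be unnecessary on convex problems. BFGS corrects its own errors, and its convergence proofs need no prior eigenvalue bounds [10–12]. The well-known counterexamples with line searches use nonconvex functions [13,14]. One would therefore expect BFGS steps to be safe in ADMM, at least when the losses are almost perfectly conditioned.

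This expectation is false. The contributions of this paper are as follows.

- **Divergence (Theorem 3).** For any $\kappa>1$, no choice of parameters makes the method converge on all networks. The gradient and Newton versions do admit such a choice. The counterexample uses no compression and satisfies all three assumptions of [5].
- **The stability threshold (Theorem 1 and Corollary 1).** Unmodified BFGS steps converge globally when the squared variation of the local Hessians is small compared with the contraction rate of ADMM. This covers quadratic losses with any convex regularizer, for all penalties and initial matrices. On the network of the counterexample, the condition is sharp up to constants.
- **A repair (Theorem 2).** A local test gives the rate bound of exact ADMM on every network. Boundedness of the matrices and their inverses then follows as a conclusion.

The positive results use the potential of Byrd and Nocedal [11], the proximal point view of primal-dual methods [15,16], and a relative error criterion in the spirit of [17]. The relaxation follows the treatment of stale iterates in [18]. As in [13,14], the counterexample prescribes gradients first and interpolates them afterwards. Its mechanism resembles bursting in adaptive control [19].

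**Notation.** We write $\|x\|_P^2=x^\top Px$ and $x\cdot y=x^\top y$. The convex conjugate of $G$ is $G^*$. For $H\succ0$ of order $d$, let $\Psi(H)=\operatorname{tr}H-\ln\det H-d\ge0$.

## 2. Problem Setting

A connected undirected graph with $n$ agents, edge set $\mathcal E$ and neighbor sets $\mathcal N_i$ is to solve

$$\min_{x\in\mathbb R^d}\ \sum_{i=1}^nf_i(x)+g(x).\tag{1}$$

Agent $i$ knows $f_i$, and one agent $l$ also handles $g$. Fix penalties $\mu_z,\mu_\theta>0$ and a proximal parameter $\epsilon>0$. For a stacked vector $x=(x_1,\dots,x_n)$, define $F(x)=\sum_if_i(x_i)$ and

$$Kx=\Big(\sqrt{\mu_z/2}\,(x_i-x_j)_{(i,j)\in\mathcal E},\ \sqrt{\mu_\theta}\,x_l\Big).$$

Let $G(a,b)=g(b/\sqrt{\mu_\theta})$ if $a=0$, and $G(a,b)=+\infty$ otherwise. Then (1) is the problem of minimizing $F(x)+G(Kx)$. We write $x^\star$ for both the solution and its stacked copy.

The range of $K$ consists of all pairs whose first part is a vector of edge differences and whose second part is arbitrary. Hence there is $u^\star\in\operatorname{range}K$ with

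$$\nabla F(x^\star)+K^\top u^\star=0,\qquad Kx^\star\in\partial G^*(u^\star).\tag{2}$$

Finally, let $\rho_i=\mu_z|\mathcal N_i|+\delta_{il}\mu_\theta+\epsilon$, where $\delta_{il}$ is the Kronecker symbol, and let $P=\operatorname{diag}(\rho_iI_d)$. We have $P-K^\top K\succeq\epsilon I$, because the difference of the two sides is a multiple of the signless Laplacian.

## 3. Algorithm Formulation

### 3.1. Background: BFGS-ADMM

Put $q_i(y,s)=\nabla f_i(y+s)-\nabla f_i(y)+\rho_is$, and denote the BFGS update by

$$\mathcal U(H,s,q)=H-\frac{Hss^\top H}{s^\top Hs}+\frac{qq^\top}{s^\top q}.$$

We leave $H$ unchanged when $s=0$. Starting from $x_0=0$, $u_0=0$ and matrices $H_{i,0}\succ0$, BFGS-ADMM with step size $\tau\in(0,1]$ is

$$\begin{aligned}
u_{t+1}&=\operatorname{prox}_{G^*}(u_t+Kx_t),& v_t&=-\nabla F(x_t)-K^\top(2u_{t+1}-u_t),\\
s_{i,t}&=\tau H_{i,t}^{-1}v_{i,t},& x_{t+1}&=x_t+s_t,\\
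H_{i,t+1}&=\mathcal U\big(H_{i,t},s_{i,t},q_i(x_{i,t},s_{i,t})\big).
\end{aligned}\tag{3}$$

For $\tau=1$, this is the BFGS iteration of [4], and that of [5] with the identity compressor. Their auxiliary variable $\theta$ has been eliminated by Moreau's identity.

### 3.2. Relaxed BFGS-ADMM with Compressed Communication

**Definition 1** ([6]). A random map $\mathcal C_{h,y}$ is a three point compressor with constants $A\in(0,1]$ and $B\ge0$ if, for all $h,y,x$,

$$\mathbb E\|\mathcal C_{h,y}(x)-x\|^2\le(1-A)\|h-y\|^2+B\|x-y\|^2.$$

Agent $i$ keeps a private vector $x_i$ and a public copy $y_i$. We evaluate the ADMM step at the public copies and apply a fraction $\alpha\in(0,1]$ of it.

**Algorithm 1.** Set $x_0=y_0=0$ and $u_0=0$. For $t=0,1,\dots$:

1. Compute $\hat u_t=\operatorname{prox}_{G^*}(u_t+Ky_t)$ and $v_t=-\nabla F(y_t)-K^\top(2\hat u_t-u_t)$.
2. Each agent sets $s_{i,t}=H_{i,t}^{-1}v_{i,t}$ and $H_{i,t+1}=\mathcal U(H_{i,t},s_{i,t},q_i(y_{i,t},s_{i,t}))$.
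3. Set $x_{t+1}=x_t+\alpha s_t$ and $u_{t+1}=u_t+\alpha(\hat u_t-u_t)$.
4. Each agent broadcasts $y_{i,t+1}=\mathcal C_{y_{i,t},x_{i,t}}(x_{i,t+1})$.

A round costs one compressed broadcast and at most two gradients per agent. With $\alpha=1$ and no compression, Algorithm 1 is exactly (3) with $\tau=1$. With compression it differs from [5], whose secant pairs are built from differences of compressed iterates.

### 3.3. Discussion

The *exact step* $s_i^\circ$ solves $q_i(y_{i,t},s_i^\circ)=v_{i,t}$. We call a step $s_i$ *accurate* if

$$\|q_i(y_{i,t},s_i)-v_{i,t}\|\le\sqrt{m_f\epsilon/2}\,\|s_i\|,\tag{4}$$

where $m_f$ and $M_f$ are the curvature bounds in Assumption 1 below. We consider three ways to carry out Step 2.

**Case 1: Exact, Gradient and Newton Steps.** The exact step is always accurate. The gradient step, with $H_{i,t}=\rho_iI$, is accurate if $\epsilon\ge2M_f^2/m_f$. The Newton step, with $H_{i,t}=\nabla^2f_i(y_{i,t})+\rho_iI$, is accurate if $\epsilon\ge2(M_f-m_f)^2/m_f$. These conditions do not involve the network.

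**Case 2: BFGS Steps.** Step 2 is used as written.

**Case 3: Tested BFGS Steps.** The agent performs Step 2 and checks (4), which needs no extra gradient. If the test fails, it keeps the updated matrix but uses some accurate step in Step 3. Any convergent local solver finds one in finitely many iterations.

## 4. Convergence Analysis

**Assumption 1.** Each $f_i$ is twice continuously differentiable, with $m_fI\preceq\nabla^2f_i\preceq M_fI$ and $m_f>0$. The function $g$ is proper, closed and convex. We write $\kappa=M_f/m_f$.

**Assumption 2.** Each $\nabla^2f_i$ is Lipschitz continuous.

Assumption 1 holds throughout. Let $\lambda\in(0,1)$ be the smallest eigenvalue of $P^{-1}K^\top K$. In this section we require $80B\rho_{\max}\alpha^2\le A\epsilon$, which allows $\alpha=1$ without compression. Define

$$\frac1\gamma=\frac{\rho_{\max}}{m_f}+\frac{1+M_f/\rho_{\min}}{\lambda},\qquad\beta=\frac{\min\{\alpha\gamma,A\}}{400},\qquad\mathcal M=\begin{bmatrix}P&K^\top\\K&I\end{bmatrix}.$$

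The matrix $\mathcal M$ is positive definite, and $\|(x,u)\|_{\mathcal M}^2\ge\epsilon\|x\|^2$. With $z_t=(x_t,u_t)$, $z^\star=(x^\star,u^\star)$ and $e_t=y_t-x_t$, set

$$W_t=\|z_t-z^\star\|_{\mathcal M}^2+\frac{10\alpha}{A}\|e_t\|_P^2.$$

If the step $s$ is used in round $t$, Definition 1 bounds the conditional expectation of $W_{t+1}$ by

$$\overline W_t(s)=\|z_t+\alpha(s,\hat u_t-u_t)-z^\star\|_{\mathcal M}^2+\frac{10\alpha}{A}\Big((1-A)\|e_t\|_P^2+B\alpha^2\|s\|_P^2\Big).$$

**Lemma 1.** *If every $s_i$ is accurate, then $\overline W_t(s)+\frac{\alpha\epsilon}{16}\|s\|^2\le(1-\beta)W_t$.*

**Proof.** See Appendix A. □

Thus the methods of Case 1 converge linearly on every network. A single BFGS step can be arbitrarily inaccurate, but the next lemma controls the product of the resulting errors. For $s\cdot v>0$, define

$$\ell(s,v)=\frac{\|v\|^2}{s\cdot v}-1-\ln\frac{s\cdot v}{\|s\|^2}\ \ge0.$$

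**Lemma 2.** *Let $H\succ0$, $s\ne0$, $v=Hs$ and $s\cdot q>0$.*

*(i) $\Psi(\mathcal U(H,s,q))=\Psi(H)-\ell(s,v)+\ell(s,q)$.*

*(ii) $\|s-v\|^2\le(e^{4\ell(s,v)}-1)\|v\|^2$.*

*(iii) If $q=Js$ with $I\preceq J\preceq(1+\eta)I$, then $\ell(s,q)\le\eta^2$.*

**Proof.** Part (i) is the identity of Byrd and Nocedal [11]. See Appendix A. □

We measure how far $f_i$ is from a quadratic by a number $\eta_i$ such that, for some matrix $R_i\succ0$,

$$R_i\preceq\nabla^2f_i(x)+\rho_iI\preceq(1+\eta_i)R_i\quad\text{for all }x.\tag{5}$$

The algorithm does not know $R_i$. One can always take $\eta_i=(M_f-m_f)/(m_f+\rho_i)$, and one can take $\eta_i=0$ for a quadratic. Put $Q_i=(M_f+\rho_i)/\epsilon$ and $\psi_i=\Psi(R_i^{-1/2}H_{i,0}R_i^{-1/2})$.

**Theorem 1.** *Suppose that (5) holds with every $\eta_i\le1$. Then Algorithm 1 with unmodified BFGS steps satisfies*

$$\mathbb EW_t\le W_0\exp\Big(C_0\sum_iQ_i\psi_i-t\Big(\beta-C_0\sum_iQ_i\eta_i^2\Big)\Big),\qquad C_0=2200.$$

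*In particular, it converges linearly from all positive definite initial matrices if*

$$C_0\sum_iQ_i\eta_i^2<\beta.\tag{6}$$

**Proof.** See Appendix B. □

For quadratic losses, as in the LASSO, condition (6) holds for all penalties, networks and compressors. For general losses it holds once $\epsilon$ is large enough: with $\alpha$ fixed, its left side is $O(\epsilon^{-2})$, while $\beta$ is of order $\epsilon^{-1}$. The required $\epsilon$ depends on the network. The test of Case 3 removes this restriction.

**Theorem 2.** *Algorithm 1 with tested BFGS steps satisfies $\mathbb EW_t\le(1-\beta)^tW_0$ for all networks, penalties and initial matrices. Under Assumption 2, almost surely the test fails only finitely often and the matrices $H_{i,t}$ and $H_{i,t}^{-1}$ remain bounded.*

**Proof.** See Appendix B. □

To read the rate, take $\mu_z=\mu_\theta=\epsilon/(1+\max_i|\mathcal N_i|)$. Then $\chi=1/\lambda$ depends only on the graph and on $l$. Choosing $\epsilon=\sqrt{m_fM_f\chi}$ and the largest allowed $\alpha$ gives

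$$1/\beta=O\Big(\big(1+\sqrt{B/A}\big)\big(\sqrt{\kappa\chi}+\chi\big)+1/A\Big).$$

The dependence on $\kappa$ is therefore of accelerated order at every compression ratio.

## 5. Divergence Analysis

Let $Y_n$ be the path $1,2,\dots,n-2$ with two extra leaves, named $+$ and $-$, attached to vertex 1. Agent $l$ may be any vertex of the path.

**Theorem 3.** *Fix $m_f,\mu_z,\mu_\theta,\epsilon>0$ and $\tau\in(0,1]$. There is a constant $C$ with the following property. Let $1<\kappa\le2$, $n\ge C/(\kappa-1)$, $d=2$ and $g=0$. Then there are $C^\infty$ losses on $Y_n$ that satisfy Assumptions 1 and 2 and are quadratic except for $f_+$ and $f_-$, such that iteration (3), started from $H_{i,0}=\nabla^2f_i(x^\star)+\rho_iI$, satisfies*

$$H_{i,t}\preceq3(M_f+\rho_i)I\ \text{ for all }i,t,\qquad\liminf_{t\to\infty}\|x_{+,t}-x^\star\|^{1/t}>1.$$

**Proof.** See Appendix C. □

An example for $\kappa=2$ is also one for every larger $\kappa$.

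The construction exploits the slowest mode of the network, which drags both leaves along a line at nearly constant speed. Small ripples in their losses make them oscillate across this line in opposite phases, so the other agents notice nothing. Each period multiplies the determinant of each leaf's BFGS matrix by a factor below one. The curvature estimate across the line then decays faster than the network converges. Eventually a tiny transverse residual causes a very long step. This step repairs the matrix and restarts the slow mode at a larger amplitude.

**Corollary 1.** *Fix $m_f,\mu_z,\mu_\theta,\epsilon$, and let $\tau=1$ and $1<\kappa\le2$. Consider problems on $Y_n$ in which only $f_+$ and $f_-$ may be non-quadratic. There are constants $0<c<C$ such that (3) converges linearly on every such problem if $n(\kappa-1)\le c$, and diverges on some such problem if $n(\kappa-1)\ge C$.*

**Proof.** Summing differences along a path from $l$ gives $\|x_i\|^2=O(n)\|Kx\|^2$. Hence $1/\lambda=O(n^2)$ and $1/\beta=O(n^2)$. Also $Q_\pm=O(1)$, $\eta_\pm\le\kappa-1$, and all other $\eta_i$ vanish. So (6) holds when $n(\kappa-1)$ is small. The second claim is Theorem 3. □

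Theorem 3 shows that the bound $H_{i,t}\preceq\psi I$ assumed in [5] does not by itself ensure convergence. There is no conflict with the rate formula (23) of [5]. With the error constant $2\psi$ derived there and no compression, that formula is positive only if $4\psi^2<2m_f\epsilon$. This is impossible, since the secant equation forces $\psi\ge m_f+\epsilon$.

## 6. Conclusions

BFGS steps inside ADMM can accumulate error at a rate proportional to the squared variation of the Hessian. The method converges when the network contracts faster than this, and it can diverge otherwise, however well conditioned the losses are. A local residual test removes the instability for every three point compressor.

The results have limits. The counterexample is finely tuned and says nothing about typical data. Sharpness is proved with two non-quadratic agents, and we do not know whether the sum over agents in (6) can be replaced by a maximum. We also leave open whether a local line search alone suffices on all networks.

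## Appendix A. Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Drop the index $t$ and define

$$\Delta=(s,\hat u-u),\quad a=y+s-x^\star,\quad b=\hat u-u^\star,\quad r_i=q_i(y_i,s_i)-v_i,$$

$$h=\nabla F(y+s)-\nabla F(x^\star),\qquad N=\|\Delta\|_{\mathcal M}^2,\qquad\Gamma=h\cdot a.$$

Then $N\ge\epsilon\|s\|^2$, $\Gamma\ge m_f\|a\|^2$ and $\|h\|^2\le M_f\Gamma$. Let $\zeta=u+Ky-\hat u\in\partial G^*(\hat u)$. By (2), the two blocks of $\mathcal M\Delta$ are

$$(\mathcal M\Delta)_1=r-h-K^\top b,\qquad(\mathcal M\Delta)_2=Ka-(\zeta-Kx^\star).\tag{A1}$$

Monotonicity of $\partial G^*$ gives $\langle\Delta,(a,b)\rangle_{\mathcal M}\le r\cdot a-\Gamma$. By (4),

$$r\cdot a\le\tfrac{m_f}2\|a\|^2+\tfrac\epsilon4\|s\|^2\le\tfrac12\Gamma+\tfrac14N.$$

Let $\hat z=(y,u)$, so that $\hat z-z^\star=(a,b)-\Delta$. We obtain

$$\langle\Delta,\hat z-z^\star\rangle_{\mathcal M}\le-\tfrac12\Gamma-\tfrac34N.\tag{A2}$$

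The map $\operatorname{prox}_{G^*}$ acts as the identity on the edge variables. Hence $b\in\operatorname{range}K$, and $\lambda\|b\|^2\le\|K^\top b\|_{P^{-1}}^2$. Cauchy–Schwarz gives $\|(\mathcal M\Delta)_1\|_{P^{-1}}^2\le N$. The first identity in (A1) therefore yields

$$\lambda\|b\|^2\le3(1+M_f/\rho_{\min})(N+\Gamma).$$

Since $\|\hat z-z^\star\|_{\mathcal M}\le\|a\|_P+\|b\|+\sqrt N$, it follows that

$$\|\hat z-z^\star\|_{\mathcal M}^2\le12(N+\Gamma)/\gamma.\tag{A3}$$

Now use $z=\hat z-(e,0)$, (A2), $\alpha\le1$ and $2\sqrt N\|e\|_P\le N/4+4\|e\|_P^2$. They give

$$\|z+\alpha\Delta-z^\star\|_{\mathcal M}^2\le\|z-z^\star\|_{\mathcal M}^2-\alpha(\Gamma+N/4)+4\alpha\|e\|_P^2.$$

The condition on $\alpha$ gives $10\alpha^3(B/A)\|s\|_P^2\le\alpha N/8$. Thus

$$\overline W(s)\le W-\alpha\big(\Gamma+N/8+6\|e\|_P^2\big).$$

Finally, (A3) gives $W\le24(N+\Gamma)/\gamma+(2+10\alpha/A)\|e\|_P^2$. Hence $\beta W\le\alpha(N+\Gamma)/16+\alpha\|e\|_P^2$, and the lemma follows. □

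**Proof of Lemma 2.** The update changes the trace by $\|q\|^2/(s\cdot q)-\|v\|^2/(s\cdot v)$ and multiplies the determinant by $(s\cdot q)/(s\cdot v)$. This proves (i). For the other parts, normalize $\|s\|=1$.

(ii) Put $x=(s\cdot v)/\|v\|^2$. Then $\ell(s,v)=\ell_1+\ell_2$, where $\ell_1=1/x-1+\ln x\ge0$ and $\ell_2=\ln(\|v\|^2/(s\cdot v)^2)\ge0$. Moreover,

$$\|s-v\|^2/\|v\|^2=(1-x)^2+x^2(e^{\ell_2}-1).$$

We have $x^2\le2(1+(1-x)^2)$. Hence the derivative of $4\ell_1-\ln(1+(1-x)^2)$ is nonpositive for $x<1$ and nonnegative for $x>1$. So $1+(1-x)^2\le e^{4\ell_1}$, and

$$1+\|s-v\|^2/\|v\|^2\le e^{4\ell_1}(2e^{\ell_2}-1)\le e^{4\ell_1+2\ell_2}.$$

(iii) Write $q=as+q_\perp$ with $q_\perp\perp s$. Then

$$\ell(s,q)=a-1-\ln a+\|q_\perp\|^2/a.\tag{A4}$$

Here $1\le a\le1+\eta$ and $\|q_\perp\|\le\eta/2$, so $\ell(s,q)\le\eta^2/2+\eta^2/4$. □

## Appendix B. Proofs of Theorems 1 and 2

**Proof of Theorem 1.** For agent $i$, multiply steps by $R_i^{1/2}$, multiply $q$ and $v$ by $R_i^{-1/2}$, and replace $H$ by $R_i^{-1/2}HR_i^{-1/2}$. The BFGS update is invariant under this change. Let $\ell_{i,t}=\ell(s_{i,t},v_{i,t})$ in the new coordinates. If $v_{i,t}=0$, both the BFGS step and the exact step vanish, and we set $\ell_{i,t}=0$.

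By (5), each $q_i(y,s)$ becomes $Js$ with $I\preceq J\preceq(1+\eta_i)I$. Lemma 2(i) and (iii) give, on every sample path,

$$\sum_{j<t}\ell_{i,j}\le\psi_i+t\eta_i^2.\tag{A5}$$

The exact step satisfies $\|v-s^\circ\|\le\eta_i\|s^\circ\|$ and $\|v\|\le2\|s^\circ\|$ in these coordinates. Lemma 2(ii), written in the original coordinates, then gives

$$\|s_{i,t}-s_i^\circ\|_{R_i}^2\le\big(8(e^{4\ell_{i,t}}-1)+2\eta_i^2\big)\|s_i^\circ\|_{R_i}^2.$$

Since $\frac12\rho_iI\preceq R_i\preceq Q_i\epsilon I$, we get

$$\|s_t-s^\circ\|_P^2\le E_t^2\,\epsilon\|s^\circ\|^2,\qquad E_t^2=\sum_iQ_i\big(16(e^{4\ell_{i,t}}-1)+4\eta_i^2\big).$$

The function $\overline W_t(s)^{1/2}$ is a Euclidean norm of an affine function of $s$. Its Lipschitz constant with respect to $\|\cdot\|_P$ is at most $(\alpha^2+10\alpha^3B/A)^{1/2}\le\sqrt{2\alpha}$. Cauchy–Schwarz and Lemma 1 therefore give

$$\overline W_t(s_t)\le\Big(\overline W_t(s^\circ)^{1/2}+E_t\sqrt{2\alpha\epsilon}\,\|s^\circ\|\Big)^2\le(1+32E_t^2)(1-\beta)W_t.$$

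The number $E_t$ is determined before the compression in round $t$. Hence

$$\mathbb E\Big[W_t\Big/\prod_{j<t}(1+32E_j^2)\Big]\le(1-\beta)^tW_0.$$

By Bernoulli's inequality, $1+32E_j^2\le\exp\sum_iQ_i(2048\ell_{i,j}+128\eta_i^2)$. By (A5), the product is at most the deterministic number $\exp\sum_iQ_i(2048\psi_i+2176t\eta_i^2)$. The theorem follows. □

**Proof of Theorem 2.** The rate follows from Lemma 1. In particular, $\sum_tW_t<\infty$ almost surely. The vector $v_t$ is a Lipschitz function of $(y_t,u_t)$ that vanishes at $z^\star$. So $\sum_t(\|y_t-x^\star\|^2+\|v_t\|^2)<\infty$ almost surely.

Fix an agent and normalize as above, now with $R_i=\nabla^2f_i(x^\star)+\rho_iI$. Let $s$ denote its BFGS trial step. Then $q=Js$, where the spectrum of $J$ lies in a fixed compact subset of $(0,\infty)$. Assumption 2 gives $\|J-I\|\le C(\|y-x^\star\|+\|s\|)$. By (A4), for some constants $\bar\ell$ and $C$,

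$$\ell(s,q)\le\min\big\{\bar\ell,\ C(\|y-x^\star\|^2+\|s\|^2)\big\}.$$

If $\ell(s,v)\le2\bar\ell$, then $\|s\|=O(\|v\|)$ by Lemma 2(ii). Thus, in all cases,

$$\ell(s,q)\le\tfrac12\ell(s,v)+O(\|y-x^\star\|^2+\|v\|^2).$$

By Lemma 2(i), the potential $\Psi$ stays bounded and $\sum_t\ell(s_t,v_t)<\infty$. The first fact bounds the matrices and their inverses. The second gives $\|s_t-v_t\|=o(\|s_t\|)$ and $s_t\to0$. Therefore $J\to I$ and $\|q_t-v_t\|=o(\|s_t\|)$, so (4) holds for all large $t$. □

## Appendix C. Proof of Theorem 3

Choose $m$ in the middle third of $[m_f,M_f]$, outside a countable set specified in Lemma A1. Let $c=\mu_z/2$, let $L$ be the Laplacian of $Y_n$, and let $\mathbf e_1,\mathbf e_2$ be the standard basis of $\mathbb R^2$. The losses are

$$f_i(x)=\tfrac m2\|x\|^2-b_i\cdot x+h_i(x),\qquad\sum_ib_i=0.$$

Only $h_+$ and $h_-$ are nonzero, and they vanish near the origin. Thus $x^\star=0$. Every agent on the path keeps $H_{i,t}=(m+\rho_i)I$ forever.

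Multiplying all losses, matrices and penalty parameters by one constant does not change the iterates. We may therefore assume $m+\rho_\pm=1$. Unless they carry the subscript $n$, constants in $O(\cdot)$ depend only on the parameters fixed in the theorem. They are uniform in $m$, which ranges over a compact interval.

Since $g=0$, the last block of $u_t$ vanishes. With $\phi_t=K^\top u_{t+1}-b$, iteration (3) becomes

$$x_{t+1}=x_t-\tau H_t^{-1}\big(mx_t+\nabla h(x_t)+\phi_t+cLx_t\big),\qquad\phi_{t+1}=\phi_t+cLx_{t+1}.\tag{A6}$$

The state $Z_t=(x_t,\phi_t)$ satisfies $\sum_i\phi_{i,t}=0$, and $Z_0=(0,-b)$.

### C.1. The Slow Mode

When $\nabla h=0$ and $H_\pm=I$, iteration (A6) is a linear map $\mathcal T$ acting separately on the two coordinates. For one coordinate, let $\mathbf 1_\pm$ be the indicator of the two leaves, and put $Z^\sharp=(\mathbf 1_\pm,cL\mathbf 1_\pm)$. This is the state produced when both leaves jump from equilibrium by one unit.

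**Lemma A1.** *For all large $n$, the map $\mathcal T$ has an algebraically simple eigenvalue $\sigma\in(0,1)$ with $1-\sigma=O(n^{-2})$. All other eigenvalues have smaller modulus. The $x$-part $w$ of its eigenvector $\mathbf w$ can be normalized so that $w_+=w_-=-1/(1-\sigma)$. Both $Z^\sharp$ and $(0,-Lw)$ have nonzero components along $\mathbf w$. For $m$ outside a countable set, the entry $x_+=x_-$ of $\mathcal T^jZ^\sharp$ is nonzero for every $j\ge0$.*

**Proof.** Put $N=\operatorname{diag}(m+\rho_i)/\tau$ and $S=N-mI-cL$. Then $S\succ0$ and $\|S\|=O(1)$. A fixed point of $\mathcal T$ satisfies $Lx=0$ and $mx+\phi=0$, so it is zero. For $z\notin\{0,1\}$ and $\nu=1-1/z$, the eigenvalue equation is equivalent to

$$\phi=cLx/\nu,\qquad\mathcal Q(\nu)x=0,\qquad\mathcal Q(\nu):=mI+\nu S+(c/\nu)L.$$

Hence $(x^*Sx)\nu^2+m\|x\|^2\nu+c\,x^*Lx=0$. Real roots are negative. Non-real roots satisfy $\operatorname{Re}\nu\le-\nu_0$, where $\nu_0=m/(2\|S\|)$.

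The second smallest eigenvalue $\lambda_2$ of $L$ is $O(n^{-2})$, as a linear test vector shows. At $\nu=-4c\lambda_2/m$, the matrix $\mathcal Q(\nu)$ is positive definite on the span of the first two eigenvectors of $L$. As $\nu\uparrow0$, its second largest eigenvalue tends to $-\infty$. So it is singular at some point in between. Let $\nu$ now be the real root closest to zero, and let $\sigma=1/(1-\nu)$. Then $|\nu|=O(n^{-2})<\nu_0$, and every other eigenvalue has modulus below $\sigma$.

The difference of the two leaf indicators is an eigenvector of $\mathcal Q(\nu)$ with a nonzero eigenvalue. So every null vector $w$ has $w_+=w_-$. The entries of $\mathcal Q(\nu)$ on edges equal $c(\nu-1/\nu)\ne0$, so $w_+$ determines $w_1,w_2,\dots$ in turn. The null space is therefore one-dimensional, and $w_+\ne0$.

Define $\Lambda(x,\phi)=w\cdot\big(Nx+(1-1/\nu)(\phi-cLx)\big)$. Substitution, using $\mathcal Q(\nu)w=0$, gives

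$$\Lambda(\mathcal T(x,\phi))=w\cdot(Sx-\phi/\nu)=\sigma\Lambda(x,\phi).$$

In particular, $\sigma\Lambda(\mathbf w)=(2\nu\,w\cdot Sw+m\|w\|^2)/\nu\ne0$, so $\sigma$ is algebraically simple. Also $\Lambda(Z^\sharp)=2w_+/\tau\ne0$. Finally, $c\,w\cdot Lw=-\nu(m\|w\|^2+\nu\,w\cdot Sw)>0$, so $\Lambda(0,-Lw)\ne0$.

For the last claim, work before rescaling. The leaf entry of $\mathcal T^jZ^\sharp$ is a rational function of $m$. If $\tau<1$, it tends to $(1-\tau)^j$ as $m\to\infty$. If $\tau=1$, it equals $1$ for $j=0$, equals $\epsilon/(m+\rho_+)$ for $j=1$, and is asymptotic to $-c/m$ for $j\ge2$. None of these functions vanishes identically, so their zeros over all $j$ and $n$ form a countable set. □

We take $b=(Lw)\otimes\mathbf e_1$. Call a configuration $(Z,H_+,H_-)$ *$\delta$-aligned at scale $R$* if, for some unit vector $e$,

$$\|Z/R-\mathbf w\otimes e\|\le\delta,\qquad\|H_\pm-I\|\le\delta.$$

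### C.2. One Burst

For the moment, treat the values $k_{\pm,t}=\nabla h_\pm(x_{\pm,t})$ as free controls. They are interpolated in C.3. The controlled dynamics are invariant under rotations and under scaling.

**Lemma A2.** *There are positive constants $a_0,c_1,C_1$ with the following property. Let $0<a\le a_0$, $n\ge C_1/a$ and $p=c_1a^2$. Then $\sigma\ge e^{-p/20}$, and there is $\delta>0$ such that the following holds for all large $T$. From any $\delta$-aligned configuration at scale $1$ and time $0$, one can choose controls with $k_{\pm,0}=k_{\pm,2T+2}=0$ so that:*

*(a) For $0\le t\le2T+1$, we have $H_{\pm,t}\preceq3I$, $\|k_{\pm,t}\|=O(a\sigma^t)$ and $\|x_{\pm,t}\|=\sigma^t\big(\frac1{1-\sigma}+O(a)\big)$.*

*(b) For some $R'\ge e^{pT/2}$ and some unit vector $e'$,*

$$Z_{2T+2}/R'=Z^\sharp\otimes e'+o(1),\qquad H_{\pm,2T+2}=I+o(1).$$

*The errors tend to zero as $T\to\infty$, uniformly over the initial configuration.*

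**Proof.** We use an angle $\vartheta=2\pi/M$, with an integer $M\ge7$ fixed in Step 3 independently of $a$ and $n$. Put $z=e^{\mathrm i\vartheta}$ and $c_1=c|z-1|^4$. By Lemma A1, a large $C_1$ ensures that $\sigma\ge e^{-p/20}$ and $1-\sigma\le a^2$.

*Step 1: The target trajectory.* The first step is already determined. Let $\bar Z_t=\mathcal T^{t-1}Z_1$ for $t\ge1$. After a rotation and a rescaling by $1+O_n(\delta)$, Lemma A1 gives

$$\|\sigma^{-t}\bar Z_t-\mathbf w\otimes\mathbf e_1\|\le\delta_t.$$

Here $\delta_t$ is a fixed geometrically decreasing sequence, and $\sum_t\delta_t\le a^2$ if $\delta$ is small.

Let $E_t=a\sigma^t\cos(\vartheta t)\,\mathbf e_2$ for $2\le t\le T$, and let $E_t=0$ otherwise. We will force

$$x_{\pm,t}=\bar x_{\pm,t}\pm(E_t-E_{t-1}),\qquad1\le t\le2T+1.\tag{A7}$$

Vertex 1 sees only $x_++x_-$. Hence all agents on the path follow $\bar Z_t$, and $\phi_{\pm,t}=\bar\phi_{\pm,t}\pm cE_t$. The two leaves can now be treated separately, so we drop the subscript.

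Let $s_t=x_{t+1}-x_t$ and $\bar s_t=\bar x_{t+1}-\bar x_t$. We absorb $\tau$ into $v_t$, so the algorithm requires $H_ts_t=v_t$. At time zero, put $\bar s_0=v_0$. By (A6),

$$v_t=\bar s_t-\tau k_t\mp\tau J_t,\qquad J_t=(m+c)(E_t-E_{t-1})+cE_t.\tag{A8}$$

The secant vector is $q_t=s_t+k_{t+1}-k_t$. Choosing $k_{t+1}$ is thus the same as choosing $q_t$, and

$$\tau q_t+v_{t+1}-v_t=r_t,\qquad r_t:=\tau s_t+\bar s_{t+1}-\bar s_t\mp\tau(J_{t+1}-J_t).\tag{A9}$$

The vectors $r_t$ are determined by the target trajectory.

*Step 2: Following the target.* Let $D_t=\det H_t$, and let $s^\perp$ be the rotation of $s$ by a right angle. In the plane, the BFGS update reads

$$H_{t+1}=\frac{q_tq_t^\top}{s_t\cdot q_t}+D_t\frac{s_t^\perp(s_t^\perp)^\top}{s_t\cdot v_t},\qquad D_{t+1}=D_t\frac{s_t\cdot q_t}{s_t\cdot v_t}.\tag{A10}$$

For $t<2T$, we choose $q_t$ to solve $\tau q_t+H_{t+1}s_{t+1}=v_t+r_t$, where $s_{t+1}$ is the target step. By (A9), the algorithm then takes that step.

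Define $\hat s_t=\sigma^{-t}s_t-\mathbf e_1$, and define $\hat q_t$ and $\hat v_t$ in the same way. Put $\hat r_t=\sigma^{-t}r_t-(\tau+\sigma-1)\mathbf e_1$. When $\hat s_t,\hat s_{t+1},\hat v_t,\hat r_t$ all vanish, we have $H_{t+1}s_{t+1}=\sigma q_t$. The equation then has the solution $\hat q_t=0$, with Jacobian $(\tau+\sigma)I$.

The implicit function theorem applies uniformly for $D_t\in[0,2]$ and $\sigma\in[1/2,1]$. Expanding (A9) and (A10) gives

$$\begin{aligned}
(\tau+\sigma)\hat v_{t+1}&=\hat v_t+\hat r_t+\tau\operatorname{diag}(1,D_t)(\hat s_{t+1}-\hat s_t)+O(\iota_t^2),\\
\hat q_t&=\hat v_{t+1}-\operatorname{diag}(1,D_t)(\hat s_{t+1}-\hat s_t)+O(\iota_t^2),
\end{aligned}\tag{A11}$$

where $\iota_t=\|\hat s_t\|+\|\hat s_{t+1}\|+\|\hat v_t\|+\|\hat r_t\|$.

The inputs $\hat s_t$ and $\hat r_t$ are $O(a)$, and for $t>T+1$ they are $O(\delta_t)$. Since $\tau+\sigma\ge1+\tau/2$, the recursion for $\hat v_t$ is a contraction when $a$ is small. Therefore, as long as $D_t\le2$, the controls exist and $\iota_t=O(a)$. After time $T$, the numbers $\iota_t$ decay geometrically and have sum $O(a)$. Together with (A7), (A8) and (A10), this proves (a) up to time $2T$, once we verify $D_t\le2$.

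*Step 3: Decay of the determinant.* Write $[s]=s^{(2)}/s^{(1)}$ for the slope of a vector, and put $\tilde D_t=D_ts_t^{(1)}/v_t^{(1)}=D_t(1+O(a))$. Symmetry of $H_{t+1}$ gives $s_t\cdot v_{t+1}=q_t\cdot s_{t+1}$. Combining this with (A10) yields the exact identity

$$\frac{\tilde D_{t+1}}{\tilde D_t}=\frac{(1+[s_t][q_t])(1+[s_t][v_{t+1}])}{(1+[s_t][v_t])(1+[s_{t+1}][q_t])}.$$

Let $\xi_t,\zeta_t,\omega_t$ be the second components of $\hat s_t,\hat q_t,\hat v_t$. Then

$$\ln(\tilde D_{t+1}/\tilde D_t)=\xi_t(\omega_{t+1}-\omega_t)-\zeta_t(\xi_{t+1}-\xi_t)+O(\iota_t^3).\tag{A12}$$

Put $\Xi=\pm a(z-1)^2/z$, so that $p=c|\Xi|^2$. For $3\le t\le T-1$, the definitions give, up to errors $O(a^2)$,

$$\xi_t=\operatorname{Re}(\Xi z^t),\qquad\hat r_t^{(2)}=\tau\operatorname{Re}\Big[\Big(1-m-c-\frac{cz}{z-1}\Big)\Xi z^t\Big].$$

Define

$$\Omega(D)=\frac{\tau}{(1+\tau)z-1}\Big(1-m-c-\frac{cz}{z-1}+D(z-1)\Big).$$

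We have $D_{t+1}-D_t=O(a)$ and $1-\sigma\le a^2$. Hence $\operatorname{Re}(\Omega(D_t)\Xi z^t)$ solves the second component of the first equation in (A11) up to $O(a^2)$. By contraction, in the same range of $t$ and up to errors $O(a^2+a(1+\tau)^{-t})$,

$$\omega_t=\operatorname{Re}\big(\Omega(D_t)\Xi z^t\big).$$

For $3\le t\le T-2$, the second equation in (A11) gives, with the same error,

$$\zeta_t=\operatorname{Re}\big((z\Omega(D_t)-D_t(z-1))\Xi z^t\big).$$

For fixed $D$, the mean of the quadratic terms in (A12) over $M$ consecutive rounds is therefore

$$|\Xi|^2\Big(\operatorname{Re}\big((z-1)\Omega(D)\big)+\tfrac12D|z-1|^2\Big).$$

As $\vartheta\to0$, the bracket tends to $-c$, uniformly for $D\in[0,2]$. Fix $M$ so large that it lies within $c/20$ of $-c$.

Within one period, $D_t$ changes by $O(a)$. The errors in (A12) are thus $O(a^3)$ per round, plus transient terms with total $O(a^2)$. Incomplete periods and the rounds after $T-3$ also contribute $O(a^2)$ in total. For small $a_0$, we conclude that

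$$-1.1\,p\min\{t,T\}-O(a)\le\ln D_t\le-0.9\,p\min\{t,T\}+O(a).\tag{A13}$$

In particular, $D_t$ never reaches 2. This closes the induction in Step 2.

*Step 4: The long step.* Divide all vectors by $\sigma^{2T}$. Write $s,v,r,q,D$ for the quantities at time $2T$, and use primes for time $2T+1$. As $T\to\infty$, Step 2 gives $s,v\to\mathbf e_1$ and $v+r\to(\tau+\sigma)\mathbf e_1$.

Let $X=e^{0.7pT}$. By (A13), $XD\to0$ and $X^2D\to\infty$. Choose

$$q=\frac{v+r-XD\,\mathbf e_2}{\tau+\sigma}.$$

Then $q\to\mathbf e_1$, so (a) also holds at time $2T+1$. By (A9), $v'=\sigma q+XD\,\mathbf e_2$. Inverting (A10) gives

$$(H')^{-1}=\frac{ss^\top}{s\cdot q}+\frac{s\cdot v}{D(s\cdot q)^2}\,q^\perp(q^\perp)^\top.$$

Therefore

$$s'=\sigma s+XD(H')^{-1}\mathbf e_2=X(\mathbf e_2+o(1)).$$

This is the same jump for both leaves. With $k_{2T+2}=0$, we also have $q'=X(\mathbf e_2+o(1))$.

Next, $s'\cdot q=v'\cdot s=O(1)$, so $s'\cdot v'=X^2D(1+o(1))$. Also $D'=D(1+o(1))$. Formula (A10) now gives

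$$H_{2T+2}\to\mathbf e_2\mathbf e_2^\top+\mathbf e_1\mathbf e_1^\top=I.$$

The normalized state before the jump is $O_n(1)$. Hence (b) holds with $R'=X\sigma^{2T}(1+O_n(\delta))\ge e^{pT/2}$. □

### C.3. Repeating the Burst

**Proof of Theorem 3.** Let $a$ be a small constant multiple of $\kappa-1$, and take $n\ge C_1/a$. Let $\delta$ be given by Lemma A2. We first fix a recovery time $T_0$ and then take $T$ large.

*Recovery after a burst.* By Lemma A1, $\mathcal T^jZ^\sharp=\sigma^j(c^\sharp\mathbf w+o(1))$ with $c^\sharp\ne0$, and its leaf entries never vanish. We can therefore fix $T_0$ with two properties. The vector $\mathcal T^{T_0}Z^\sharp/(c^\sharp\sigma^{T_0})$ lies within $\delta/2$ of $\mathbf w$. The leaf entry at time $T_0$ is strictly smaller in modulus than at all earlier times.

After a burst, use zero controls for $T_0$ rounds. Then $q=s$, and the update replaces $H^{-1}-I$ by $\Pi(H^{-1}-I)\Pi$, where $\Pi$ is the orthogonal projection onto the complement of $s$. So $H_\pm=I+o(1)$ throughout, and the states are

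$$R'\big(\mathcal T^jZ^\sharp\otimes e'+o(1)\big),\qquad0\le j\le T_0.\tag{A14}$$

For large $T$, the last configuration is $\delta$-aligned. A cycle of $2T+2+T_0$ rounds thus multiplies the scale by at least $|c^\sharp|\sigma^{T_0}e^{pT/2}\ge e^{pT/3}$.

*The invariant.* At the start of a cycle at scale $R$, we require the following for each leaf, with a constant $C_2$ independent of $T$.

1. The control at the current point is zero.
2. All points visited so far have norm at most $C_2R$.
3. The part of $h_\pm$ constructed so far is supported in the disk of radius $e^{-pT/5}R$.
4. Every earlier point either lies in that disk or has norm at least that of the current point.

To reach the first such time, run (A6) from $Z_0$ with zero controls. The motion is linear and has a nonzero slow component. It eventually becomes $\delta$-aligned, with the current leaf position smaller in norm than all earlier nonzero ones. We take $C_2$ large enough to cover this initial stretch and (A14).

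*Interpolation.* Fix a smooth function $\varphi$ on $\mathbb R^2$ that is supported in the open unit disk and equals one near the origin. Apply Lemma A2 at scale $R$, with time counted from the start of the cycle. Add to $h_\pm$ the function

$$\sum_{t=1}^{2T+1}k_{\pm,t}\cdot(x-x_{\pm,t})\ \varphi\Big(\frac{x-x_{\pm,t}}{R\sigma^t/4}\Big).$$

By Lemma A2(a), $\|x_{\pm,t}\|-\|x_{\pm,t+1}\|=R\sigma^t(1+O(a))$. So the terms have disjoint supports, all contained in the annulus

$$e^{-pT/10}R<\|x\|<\|x_{\pm,0}\|.$$

By the invariant, these supports avoid all earlier points and supports. The added function has gradient $k_{\pm,t}$ at $x_{\pm,t}$, and its Hessian is $O(a)$ everywhere.

By (A14), the leaf positions during recovery have norm at least $R'$ times a positive constant independent of $T$. For large $T$, they lie outside the disk of radius $C_2R$, so their controls are indeed zero. The next scale $R_+$ satisfies $C_2R\le e^{-pT/5}R_+$. Together with the choice of $T_0$, this restores the invariant. One value of $T$ works for all cycles, because the estimates are uniform and scale invariant.

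*Conclusion.* The supports are pairwise disjoint, avoid the origin and tend to infinity. Their radii are bounded below. Hence $h_\pm$ is $C^\infty$, has bounded third derivatives, and satisfies $\|\nabla^2h_\pm\|=O(a)$. If $a/(\kappa-1)$ is small enough, this norm is at most $(M_f-m_f)/3$, so Assumptions 1 and 2 hold.

No later term changes a gradient at an earlier point. The constructed sequence is therefore the actual run of (3) on these fixed losses. The upper bound on the matrices follows from Lemma A2(a) and the recovery estimate. Finally, the cycles have a fixed length, each multiplies the scale by at least $e^{pT/3}$, and $\|x_{+,t}\|\ge e^{-pT/10}R$ throughout a cycle at scale $R$. The iterates thus diverge geometrically. □
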